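# Success Rates in Parallel Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kinber, Smith, Velauthapillai and Wiehagen [5] studied finite learners which receive $n$ distinct functions from a class and must identify $m$ of them. Kummer and Stephan [6] used games to compare the resulting criteria $(m,n)FIN$ and their popperian versions $(m,n)PFIN$, in which all guesses are total.

Here we fix the class and let the number of functions grow. The best fraction that can be guaranteed converges, and we call its limit the *rate* of the class. Which real numbers are rates? The answer depends on whether the guesses must be total.

- **The popperian rates are exactly $0$ and $1,\frac12,\frac13,\dots$** For fixed $m,n$, every $(m,n)PFIN$-learner can be converted into a popperian learner which identifies $k/\lfloor n/m\rfloor-o(k)$ out of $k$ functions (Section 2).
- **For general learners, every real number in $[0,\frac13]$ is a rate.** If $n\ge 3m+6$, then $(m,n)FIN\subseteq(h,k)FIN$ implies $h/k\le (m+2)/n$ (Section 3).

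For example, 26 successes out of 100 can always be raised to nearly one third in the popperian case. In the general case they cannot always be raised above 28 percent. We do not classify the general rates above $\frac13$.

The results of [5, 6] place the limiting fraction obtainable from an $(m,n)$-learner between $m/n$ and $1/\lfloor n/m\rfloor$. The lower bound comes from cutting the input into blocks, and the upper bound from admissible sets [6, Theorem 3.9]. Thus the upper bound is exact for $PFIN$, while for $FIN$ and $n\ge3m+6$ the lower bound is exact up to $2/n$.

Unit fractions also govern team learning in the limit [8] and weak PAC learning [2]. We borrow from [2] the plan of passing through short lists of guesses. The boosting argument used there needs to see which guesses are wrong, and a finite learner gets no such feedback. We use Milliken's tree theorem instead. For another use of Ramsey theorems on trees in learning theory, see [4].

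### 1.1 Notation and Definitions

We write $[k]=\{1,\dots,k\}$, $\star$ for concatenation and $\preceq$ for the prefix relation. $REC$ is the class of total recursive functions.

A class $S\subseteq REC$ belongs to $(m,n)FIN$ if some machine, on any distinct $f_1,\dots,f_n\in S$, reads finitely many values and then outputs one $n$-tuple of programs, at least $m$ of which compute the corresponding $f_i$. It belongs to $(m,n)PFIN$ if this can be done by a machine which, on every input, outputs only programs of total functions.

**Definition 1.1** Let $h_S(k)$ be the largest $h$ with $S\in(h,k)FIN$, or $0$ if there is none. The *rate* of $S$ is $\lim_k h_S(k)/k$. The *popperian rate* is defined in the same way from $PFIN$.

Running two learners side by side shows that $h_S$ is superadditive. So the limit exists and equals $\sup_k h_S(k)/k$. The same holds for $PFIN$.

### 1.2 Basic Facts on Rates

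Our examples are assembled by the method of [5] and [6, Theorem 2.3]. Let $z$ be a code specifying, among other data, a number $k$. A *block* for $(z,e)$ consists of eventually zero functions $f_1,\dots,f_k$ with $f_i(0)=\langle z,e,i\rangle$, together with partial recursive functions $F_{D,i}$ for $i\in D\subseteq[k]$. Indices of the $F_{D,i}$ must be computable from $z,e,D,i$.

**Fact 1.2** *Let $\gamma(d+1)\le\gamma(d)+1$ for all $d$. Suppose that for all $z\in Z$ and all $e$ there is a block in which, for every $D$, at least $\gamma(|D|)$ of the $F_{D,i}$ equal $f_i$. Then some class $S$ contains the $f_i$ of a block for each $z\in Z$ and satisfies $h_S(n)\ge\gamma(n)$ for all $n$. The learners are popperian if the $F_{D,i}$ are total for all codes.*

**Proof:** Add one block for each $z$ in turn. Choose its $e$ larger than the earlier values of $e$, and so large that all earlier functions vanish from $e$ on. The learner finds the largest $e$ among its inputs. For the inputs from that block, with index set $D$, it outputs the $F_{D,i}$. Any other input $f$ equals $(f\restriction e)\star0^\omega$. This gives at least $n-|D|+\gamma(|D|)\ge\gamma(n)$ correct programs. ∎

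All our blocks begin with the same *waiting phase*. The code $z$ names a machine $M$, which we simulate on the functions $\langle z,e,i\rangle\star0^\omega$. Meanwhile every $F_{D,i}$ copies the $i$-th of these functions. If $M$ never answers, they are the $f_i$, and $M$ fails. Otherwise $M$ outputs programs for some $\psi_1,\dots,\psi_k$. The *base string* of coordinate $i$ is then an initial segment covering everything read or copied so far.

**Proposition 1.3** *For each $q\ge1$ there is a class which, for every $k$, is popperian learnable with $\lfloor k/q\rfloor$ successes out of $k$ and is not learnable with more.*

**Proof:** After the waiting phase, continue $F_{D,i}$ by $b\star0^\omega$, where $b$ runs cyclically through $[q]$ as $i$ runs through $D$. Continue all $f_i$ by one common $b\star0^\omega$, with $b\in[q]$ chosen so that at most $k/q$ of the $\psi_i$ are correct. Apply Fact 1.2 to all $M$ and $k$. ∎

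In particular, both rates of $REC$ are $0$.

## 2 The Rates of Popperian Parallel Learning

### 2.1 A Finite Guessing Problem

**Definition 2.1** A *quiz* has a finite set $\Omega$ of *worlds*, a finite set $I$ of *coordinates*, and partitions $P_0=\{\Omega\},P_1,\dots,P_T$ of $\Omega$, each refining the previous one. The cells of $P_t$ are the *nodes* at time $t$. They form a tree.

Each $x\in\Omega$, $i\in I$ and $t\in[T]$ have an *answer* $a_i(x,t)$ from a finite alphabet. A *strategy* assigns a guess to every node of positive time. It is *right at $(i,x)$* if, for every $t\in[T]$, it guesses $a_i(x,t)$ at the time-$t$ node containing $x$.

In an *$(m,n)$-quiz*, each $n$-element set $D\subseteq I$ has strategies $s_{D,i}$, $i\in D$, such that in every world $x$ at least $m$ of the $s_{D,i}$ are right at $(i,x)$.

A *stopping time* is a map $\sigma:\Omega\to\{0,\dots,T\}$ such that each set $\{\sigma=t\}$ is a union of time-$t$ nodes. These nodes are the *$\sigma$-nodes*. For a supermartingale $Y$ with values in $[0,1]$ and stopping times $\sigma_0\le\sigma_1\le\cdots$, expanding $\mathbb E(1-Y(\sigma_{j+1}))^2$ gives

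$$\sum_j\mathbb E\big(Y(\sigma_{j+1})-Y(\sigma_j)\big)^2\le1.\tag{1}$$

A *strong subtree* of height $n$ in $[r]^{<L}$ is given by a map $\phi:[r]^{<n}\to[r]^{<L}$ which sends strings of equal length to strings of equal length and satisfies $\phi(\alpha)\star o\preceq\phi(\alpha\star o)$.

**Fact 2.2** (Milliken [7]; see [3] for the finite form) *For all $r,c$ and $n\le L'$ there is $L$ with the following property. For any $c$-coloring of the strong subtrees of height $n$ in $[r]^{<L}$, there is a strong subtree of height $L'$ all of whose strong subtrees of height $n$ have the same color.*

### 2.2 Short Lists of Strategies

Given a measure $\mu$ on $\Omega$, let $\mathrm{err}_j(i)$ be the minimum, over all lists of $j$ strategies, of the measure of the worlds $x$ such that no member is right at $(i,x)$.

**Lemma 2.3** *Let $m,w\ge1$, $0\le n<wm$ and $\eta>0$. There is $\kappa=\kappa(m,n,w,\eta)$ such that, in every $(m,n)$-quiz with a measure of total mass at most $1$, fewer than $\kappa$ coordinates have $\mathrm{err}_{w-1}(i)\ge\eta$.*

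**Proof:** We use induction on $w$. If $n<m$, a quiz with at least $n$ coordinates has no worlds, and the claim is trivial. This covers $w=1$.

So let $w\ge2$ and $n\ge m$, and suppose that $\kappa$ coordinates have $\mathrm{err}_{w-1}(i)\ge\eta$, with $\kappa$ large. Discard the other coordinates and the worlds of measure zero, and normalize $\mu$. All constants below depend only on $m,n,w,\eta$.

**(1) Reduce to boundedly many strategies.** Fix $Q>n(8/\eta)^n$. For each $i$ choose $Q$ strategies greedily, each being right on as much of the remaining mass as possible. Let $B_i$ be the set of worlds where none of them is right. Any strategy is right on a part of $B_i$ of measure at most $1/Q$.

Since every world has a right $s_{D,i}$, we get $\mu(\bigcap_{i\in D}B_i)\le n/Q$ for every $n$-set $D$. If half of the coordinates had $\mu(B_i)>\eta/2$, then for large $\kappa$ convexity would give such an intersection of measure at least $(\eta/8)^n$. So we may restrict $I$ to $k$ coordinates with $\mu(B_i)\le\eta/2$, where $k$ is fixed in step (4).

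Call the chosen strategies the *colors* of $i$, and number them by $[Q]$. For $x\notin B_i$, let $\chi_i(x)$ be the least color that is right at $(i,x)$. A *group* at a node $u$ is a maximal set of colors whose guesses agree along the path from the root to $u$, inclusive. For $A\subseteq[Q]$ put

$$e^i_j(u,A)=\min\ \mu(\chi_i\in A\text{ and no list member is right}\mid u),$$

the minimum being over lists of $j$ strategies. This is a supermartingale in $u$, because a list for $u$ can be used at each child. Also $e^i_{w-1}(\Omega,[Q])\ge\eta/2$.

If $A$ is a group at $u$, the optimal strategies may be assumed to copy $A$ up to $u$. They can therefore be used to continue any strategies that have copied $A$ so far.

**(2) Find critical nodes.** Fix $i$ and put $\theta=\eta/(8Q)$. Call $u$ *critical* for $i$ if there are at least two distinct groups $A_b$ at $u$ and positive integers $w_b$ with sum $w$ such that $e^i_{w_b-1}(u,A_b)\ge\theta$. We claim that a random world meets a critical node with probability at least $\eta/4$.

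Let $j(u,A)$ be the least $j$ with $e^i_j(u,A)<\theta$. Let $w-1$ strategies follow the group $[Q]$ from the root. On reaching a critical node, give up. At any other node consider the subgroups of the group being followed. There are two cases.

- One subgroup has $j\ge w$ and the others have $j=0$. Follow that subgroup and abandon the others.
- The values of $j$ sum to at most $w-1$. Give each subgroup $A$ its $j(u,A)$ optimal strategies, and stop.

The first case is impossible at time $T$. The groups abandoned or served along one path are disjoint, so there are at most $Q$ of them. Each contributes conditional error less than $\theta$. Hence $\eta/2\le\mu(\text{a critical node is met})+Q\theta$, which proves the claim.

**(3) Construct probes.** Put $\theta'=\theta/(4Q)$. A *probe* for $i$ at $u$ has $r\ge2$ *outcomes* $(v_o,X_o,A_o,w_o)$, $o\in[r]$, and assigns an outcome $o(s)$ to every strategy $s$. We require:

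- $v_o$ is a node at or below $u$, and $A_o$ is a group at $v_o$;
- $v_o\cap\{\chi_i\in A_o\}\subseteq X_o\subseteq v_o$;
- the $w_o$ are positive, have sum $w$, and satisfy $e^i_{w_o-1}(v_o,A_o)\ge\theta'$;
- whenever $x\in v_o$ and $s$ is right at $(i,x)$,

$$x\in X_o\iff o(s)=o.\tag{2}$$

Let $u$ be critical, and let $\sigma$ be a stopping time which on $u$ is not earlier than $u$. Let $Z$ be a set of $\sigma$-nodes of conditional probability at most $\theta/2$ given $u$. We claim that there is a probe at $u$ whose nodes $v_o$ are $\sigma$-nodes outside $Z$.

For a group $A$ at a $\sigma$-node $v$, put $W(v,A)=0$ if $v\in Z$. Otherwise let $W(v,A)$ be the least $j$ with $e^i_j(v,A)<\theta'$. At earlier nodes define

$$W(u',A)=\max_{u''\text{ a child of }u'}\ \sum_{A'\subseteq A\text{ a group at }u''}W(u'',A').$$

Distributing strategies according to this recursion shows that $W(u,A)$ strategies achieve conditional error at most $\theta/2+Q\theta'<\theta$ on $\{\chi_i\in A\}$. So $W(u,A_b)\ge w_b$ for the groups witnessing that $u$ is critical.

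Put $w_b$ tokens on $(u,A_b)$. From each pair carrying tokens, pass to a maximizing child and distribute the tokens among the subgroups, respecting the bounds $W$. The pairs $(v_o,A_o)$ which receive tokens at time $\sigma$ are the outcomes, and $w_o$ is the number received.

To find $o(s)$, descend through the pairs carrying tokens. At $u$ choose the $A_b$ whose guesses up to $u$ agree with those of $s$. At each later node choose the subgroup whose guess there agrees with that of $s$. If no choice agrees, take the first one.

Let $X_o$ consist of the worlds in $v_o$ where some $s$ with $o(s)=o$ is right. Whether $o(s)=o$ depends only on the guesses of $s$ on the path to $v_o$, and two strategies that are right in the same world of $v_o$ agree on that path. This gives (2). Every color in $A_o$ has outcome $o$, so the claim follows.

**(4) Stack the probes.** A *probe tree* of height $L$ has distinct coordinates $i_1,\dots,i_L$. It begins with a probe for $i_1$. For $\ell<L$, each outcome of a probe for $i_\ell$ is followed by a probe for $i_{\ell+1}$ at or below the node of that outcome. Finally, each branch of outcomes $(v_\ell,X_\ell,A_\ell,w_\ell)_{\ell\le L}$ has an *end node* $v$ at or below $v_L$ with

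$$e^{i_\ell}_{w_\ell-1}(v,A_\ell)\ge\theta'/2\qquad\text{for all }\ell.\tag{3}$$

We show that for every $L$ a suitable $k$ guarantees a probe tree. Let $\delta>0$ be small in terms of $L,\theta,\eta$, and let $J\ge4w2^Q/(\theta'^2\delta)$. Choose integers $R_0\ge8/\eta$ and $R_{s+1}=Lb_sR_s$, where $b_s$ is so large that $(LR_s)^L/\sqrt{b_s}\le\delta$. Put $k=R_J$.

Let $\tau_i$ be the time of the first critical node for $i$, or $T$ if there is none. In each world, rank the coordinates by $\tau_i$, putting those without a critical node last and breaking other ties by index. The rank of $i$ is determined at time $\tau_i$. The value $t_y$ of $\tau$ at rank $y$ is a stopping time.

At *scale* $s$, cut the ranks into $R_s$ equal intervals. Let $\sigma_s(i)=t_y$, where $y$ is the last rank of the interval containing the rank of $i$. These are stopping times, and $\tau_i\le\sigma_J(i)\le\dots\le\sigma_0(i)$.

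Call $i$ *unsteady* at scale $s$, in a given world, if some $e^i_j(\cdot,A)$ with $j<w$ differs by more than $\theta'/2$ at the times $\sigma_{s+1}(i)$ and $\sigma_s(i)$. By (1), the probabilities of this event sum over $s$ to at most $4w2^Q/\theta'^2$. Fix a scale $s<J$ at which the expected fraction of unsteady coordinates is at most $\delta$.

Call the intervals of scale $s$ *windows* and those of scale $s+1$ *slots*. A window is *full* if all coordinates ranked in it meet a critical node. By step (2), the expected fraction of full windows is at least $\eta/4-1/R_s\ge\eta/8$. So at least a fraction $\eta/16$ of the windows are full with probability at least $\eta/16$. Among these fix one whose expected fraction of unsteady coordinates is at most $16\delta/\eta$. Cut it into $L$ consecutive parts, each with $b_s$ slots and $p=k/(LR_s)$ ranks.

For $\mathbf i\in I^L$, let $E=E(\mathbf i)$ be the event that the window is full and each $i_\ell$ is ranked in part $\ell$. Let $E_{L+1}\subseteq E$ require in addition that no $i_\ell$ is unsteady. Going backwards, call a $\tau_{i_\ell}$-node $u$ *bad* if the $\sigma_{s+1}(i_\ell)$-nodes disjoint from $E_{\ell+1}$ have probability greater than $\theta/2$ given $u$. Obtain $E_\ell$ from $E_{\ell+1}$ by removing the worlds in bad nodes. Put

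$$\lambda_\ell=p^{-L}\sum_{\mathbf i}\mu(E\setminus E_\ell).$$

Then $p^{-L}\sum_{\mathbf i}\mu(E)\ge\eta/16$ and $\lambda_{L+1}\le16L\delta/\eta$.

Fix $\ell$. Let $Y$ be the martingale of conditional probabilities of the event that the window is full and $i_{\ell+1},\dots,i_L$ lie in their parts. It does not depend on $i_1,\dots,i_\ell$. At a bad node $u$ meeting $E$, the ranks of $i_1,\dots,i_\ell$ are already determined, so from there on $Y$ is the conditional probability of $E$. With $Z$ the set of nodes witnessing badness,

$$\frac\theta2\,\mu(E\cap u)\le\sum_{v\in Z}\mu(v)Y(u)\le\mu\big((E\setminus E_{\ell+1})\cap u\big)+\sum_{v\in Z}\mu(v)\,|Y(v)-Y(u)|.$$

Sum over these $u$ and over $i_1,\dots,i_\ell$. The last terms total at most

$$p^{\ell-1}\sum_{y\text{ in part }\ell}\mathbb E\,|Y(t_{y'})-Y(t_y)|,$$

where $y'$ is the last rank in the slot of $y$. Split the part into $p/b_s$ sets, each with one rank from every slot. By (1) and Cauchy–Schwarz, each set contributes at most $\sqrt{b_s}$ to the sum. So the total is at most $p^\ell/\sqrt{b_s}$. Summing over the $k^{L-\ell}$ choices of the remaining coordinates gives

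$$\lambda_\ell\le\lambda_{\ell+1}+\frac2\theta(\lambda_{\ell+1}+\delta).$$

For small $\delta$ this yields $\lambda_1<\eta/16$. Hence $E_1\ne\emptyset$ for some $\mathbf i$.

Given a world in $E_\ell$, its $\tau_{i_\ell}$-node is critical and not bad. Step (3) supplies a probe there all of whose outcome nodes are $\sigma_{s+1}(i_\ell)$-nodes meeting $E_{\ell+1}$. Choose a world of $E_{\ell+1}$ in each and repeat. This is possible since $\sigma_{s+1}(i_\ell)\le\tau_{i_{\ell+1}}$ on $E$. Each branch finishes with a world of $E_{L+1}$. Its node at the common time $\sigma_s(i_\ell)$ satisfies (3), because no $i_\ell$ is unsteady.

**(5) Pass to a smaller quiz.** List each outcome $w_o$ times, so that the probe tree becomes $w$-ary. Its strong subtrees are again probe trees. By Fact 2.2 for height 1, we may assume that all probes have the same vector $(w_1,\dots,w_r)$. Keep one copy of each outcome.

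A strong subtree of height $n$ determines an $n$-set $D$ of coordinates. Let $\pi\in[r]^n$ be its branch which always takes the outcome $o(s_{D,i})$. For $o\ne o'$, choose a branch $\pi^{oo'}\in\{o,o'\}^n$ which always avoids that outcome. By Fact 2.2 we may assume that these strings are the same for all strong subtrees of height $n$, and that the tree still has any prescribed height.

Consider a branch $\beta$ with sets $X_\ell$ and end node $v$. Any $n$ of its levels form a branch of a strong subtree. So (2) gives:

(a) If $n$ levels of $\beta$, with coordinate set $D$, spell $\pi$, then each $s_{D,i_\ell}$ is wrong throughout $v\setminus X_\ell$.

(b) If $n$ levels spell $\pi^{oo'}$, then their sets $X_\ell$ have no common world, since all $n$ strategies would be wrong there.

Let $n_o$ count the occurrences of $o$ in $\pi$. Since $n<wm$, we can fix $o$ with $n_o<w_om$. Since $w_o<w$, the number $\kappa'=\kappa(m,n_o,w_o,\theta'/4)$ exists. There are only finitely many possible pairs $(n_o,w_o)$, so the height needed below can be prescribed in advance.

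Let $\beta$ repeat the period $12\cdots r$. Mark off $\lceil4wn/\theta'\rceil$ segments, each of $(\kappa'+1)(n+1)$ periods. Call a world *mixed* in a segment if it lies in $X_\ell\cap X_{\ell'}$ for two levels of the segment with $\beta_\ell=o\ne\beta_{\ell'}$. By (b), no world is mixed in $n$ segments with the same letter $\beta_{\ell'}$. So each world is mixed in fewer than $wn$ segments. Fix a segment whose mixed worlds have probability at most $\theta'/4$ given $v$.

Let $\Omega'$ be the set of worlds in $v$ which avoid all $X_{\ell'}$ of this segment with $\beta_{\ell'}\ne o$. Choose $\kappa'$ levels with letter $o$, separated by at least $n$ periods from each other and from the ends of the segment. Any $n_o$ of them can be completed, by levels of the segment with other letters, to $n$ levels spelling $\pi$. By (a), the strategies at the added levels are wrong throughout $\Omega'$. Thus $\Omega'$, with the induced partitions and the chosen coordinates, is an $(m,n_o)$-quiz.

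Give it the measure $\mu(\cdot\mid v)$. At a chosen level $\ell$, every world of $v$ with $\chi_{i_\ell}\in A_\ell$ lies in $X_\ell$, so it is either mixed or in $\Omega'$. By (3), all $\kappa'$ coordinates of the new quiz have $\mathrm{err}_{w_o-1}\ge\theta'/4$. This contradicts the induction hypothesis. ∎

**Lemma 2.4** *Let $1\le m\le n$, $q=\lfloor n/m\rfloor$ and $\varepsilon>0$. For all sufficiently large $k$, every $(m,n)$-quiz with $k$ coordinates has strategies $s_{i,1},\dots,s_{i,q}$ for each $i$ such that, in every world, all but $\varepsilon k$ coordinates have a right strategy in their list.*

**Proof:** Apply Lemma 2.3 with $w=q+1$. For every distribution on worlds there are lists with at most $\kappa+\eta k$ expected failures. By the minimax theorem, there are random lists with at most this many expected failures in every world.

Fix $i$. Let $p(u,\alpha)$ be the expected number of its list members whose guesses up to $u$ form the string $\alpha$, and put

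$$d(u,\alpha)=\big\lfloor(1+\tfrac1{2q})\,p(u,\alpha)\big\rfloor.$$

At the root $d=q$, and $\sum_b d(u',\alpha\star b)\le d(u,\alpha)$ for each child $u'$ of $u$. So we can define $q$ deterministic strategies, from the root downwards, such that at least $d(u,\alpha)$ of them follow $\alpha$ up to $u$.

If the random list fails in a world with probability at most $1/(2q+1)$, then $d\ge1$ at the true answer sequence, and the deterministic list succeeds. Hence every world has at most $(2q+1)(\kappa+\eta k)$ failures. Take $\eta$ small and $k$ large. ∎

### 2.3 From Lists to Single Guesses

The halving argument in the next proof is adapted from Alon, Hanneke, Holzman and Moran [1].

**Lemma 2.5** *Let $m,n,q,\varepsilon$ be as in Lemma 2.4. For all sufficiently large $k$, every $(m,n)$-quiz with $k$ coordinates has one strategy per coordinate such that at least $k/q-2\varepsilon k$ of them are right in every world.*

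**Proof:** Fix the lists of Lemma 2.4. Call $i$ *covered* in $x$ if its list has a right member.

We first find $2^{o(k)}$ tuples of strategies, called *experts*, such that in each world some expert is right on all covered coordinates. Say that $V\subseteq\Omega$ *beats* $D\subseteq I$ if, for any choice of strategies for $D$, all are wrong in some world of $V$. Let $b(V,U)$ count the subsets of $U$ beaten by $V$. Beaten sets have fewer than $n$ elements, so $1\le b(V,U)\le k^n$ for nonempty $V$.

Suppose that $V$ lies in one node of time $t$ and that $i\in U$. Put $V_a=\{x\in V:a_i(x,t)=a\}$. If $V_a$ and $V_{a'}$ both beat $D\subseteq U\setminus\{i\}$, where $a\ne a'$, then $V$ beats $D\cup\{i\}$. Therefore

$$b(V_a,U\setminus\{i\})+b(V_{a'},U\setminus\{i\})\le b(V,U).\tag{4}$$

An expert is specified by a partial map $g:I\to[q]$ with at most $n\log_2k$ arguments. It starts with $V=\Omega$ and $U=I$, and processes the steps $(t,i)$ lexicographically, always intersecting $V$ with the current node. For $i\in U$, its *prediction* is the first $a$ maximizing $b(V_a,U\setminus\{i\})$. It guesses as $s_{i,g(i)}$ does if $g(i)$ is defined, and guesses the prediction otherwise. When its guess $a'$ for some $i\in U$ differs from the prediction, it replaces $(V,U)$ by $(V_{a'},U\setminus\{i\})$.

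Given $x$, define $g$ during such a run. Whenever the prediction is wrong for a covered $i\in U$, let $g(i)$ name a right list member. Then $x$ stays in $V$, and by (4) each replacement at least halves $b(V,U)$. So $g$ is small enough, and its expert is right on all covered coordinates. There are at most $(qk+1)^{n\log_2k}$ experts.

Now consider a game between two players, named Anke and Boris as in [6]. Anke descends the tree, and at each node Boris makes a guess for each coordinate. He wins if, in every world of the final node, at least $k/q-2\varepsilon k$ coordinates were guessed correctly throughout. A winning strategy for him proves the lemma. The game is finite, so otherwise Anke has a winning strategy. Fix one.

Let Boris draw independent uniform $c_i\in[q]$ and play $s_{i,c_i}$. Fix an expert and start with $A_i=[q]$. At step $(t,i)$, keep the members of $A_i$ that guess as the expert does. If there are none, keep those that guess as its least member does.

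Given the play so far, it is known whether $c_i\in A_i$, and if so then $c_i$ is uniform on $A_i$. Hence

$$\sum_i\frac{\mathbf 1[c_i\in A_i]}{|A_i|}$$

is a martingale starting at $k/q$. It changes by at most $1$ per step, and only when some $A_i$ shrinks. There are at most $qk$ such steps, each recognizable before Boris guesses. By Azuma's inequality, the martingale ends below $k/q-\varepsilon k$ with probability at most $\exp(-\varepsilon^2k/(2q))$.

For large $k$ there is therefore a play in which, for every expert, at least $k/q-\varepsilon k$ coordinates end with $c_i\in A_i$. Take any world of the final node, and its expert. For covered $i$, all members of the final $A_i$ are right. So Boris wins this play, a contradiction. ∎

### 2.4 Inclusions for PFIN

**Theorem 2.6** *Let $1\le m\le n$, $q=\lfloor n/m\rfloor$ and $\varepsilon>0$. For all sufficiently large $k$,*

$$(m,n)PFIN\subseteq(h,k)PFIN\qquad\text{whenever }1\le h\le(1/q-\varepsilon)k.$$

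*The inclusion fails whenever $h>k/q$.*

**Proof:** The last assertion follows from Proposition 1.3. For the first we use a quiz modelled on the game of [6, Definition 2.2].

For each $i\in[k]$, start with one class consisting of all $n$-sets $D\subseteq[k]$ that contain $i$. A *history* is a sequence of steps, each splitting one class of one coordinate into a first and a second part. It has at most $T=n\binom kn$ steps, and we pad it with blanks to length $T$.

A world is a history together with a final class $C_i$ for each $i$, such that every $D$ belongs to at least $m$ of the $C_i$. Two worlds share a node at time $t$ if their first $t$ steps agree. If step $t$ splits the class of coordinate $i$ containing $C_i$, the answer for $i$ names the part containing $C_i$. Otherwise the answer is $0$.

Letting $s_{D,i}$ follow $D$ shows that this is an $(m,n)$-quiz. Take strategies $s_i$ from Lemma 2.5, applied with $\varepsilon/3$. They are finite objects.

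Let $S\in(m,n)PFIN$ via $M$. On distinct $f_1,\dots,f_k\in S$, run $M$ on every $n$-subset $D$ and obtain total functions $F_{D,i}$. Then output, for each $i$, the following program. For $z=0,1,\dots$, compute all $F_{D,j}(z)$ and split classes, in a fixed order, until the functions within each class agree at $z$. Keep track of one class of coordinate $i$. When it splits, follow $s_i$, taking the first part if $s_i$ names neither. The value at $z$ is the common value of the tracked class. These programs are total on every input of the learner.

Let $C_i=\{D:F_{D,i}=f_i\}$. This set is empty for fewer than $n$ indices $i$, and for those we substitute any final class. Together with the history of the computation, this gives a world. If $s_i$ is right there and no substitution was made, the $i$-th program computes $f_i$. So at least $k/q-2\varepsilon k/3-n$ programs are correct. ∎

**Corollary 2.7** *The popperian rates are exactly $0$ and the numbers $1/q$ with $q\ge1$.*

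**Proof:** These values occur by Section 1.2. If the popperian rate of $S$ lies in $(\frac1{q+1},\frac1q]$, then $S\in(m,n)PFIN$ for some $m/n$ in this interval. By Theorem 2.6 the rate is at least $1/q$. ∎

**Open Problem:** How large must $k$ be in Theorem 2.6? Our proof gives only an enormous bound.

## 3 The Rates of General Parallel Learning

A partial program can pause while others advance, and later take over from those that went wrong. We show that this produces a continuum of rates.

### 3.1 Cancellation Games

**Definition 3.1** Let $U$ be a finite set of coordinates. Boris has one marker on each coordinate of a set $D\subseteq U$. Initially all markers are *alive* and no coordinate is *forked*.

In each round Boris *moves* a set of living markers on unforked coordinates. His *score* is the number of markers moved plus half the number of living markers on forked coordinates. Between rounds Anke can:

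- *announce* a subset of $U$;
- *cancel from round $t$* on a set of unforked coordinates, which kills the markers there that moved in round $t$ or later;
- permanently *fork* a set of coordinates.

A *rule* specifies, for each $U$, a finite tree of permitted sequences of Anke's actions, with at least one round in each play. This tree depends neither on $D$ nor on Boris' moves. The rule has *cost* $c\ge1$ if, for all $D\subseteq U$:

(A) Anke can force a round with score at most $|D|/c$;

(B) Boris can score at least $|D|/c-2$ in every round.

Let $\mathcal C$ be the set of rational costs of rules. To *restart* with a rule means to play it on the unforked coordinates, with cancellations referring only to the new rounds.

**Lemma 3.2**

(a) *$1\in\mathcal C$, and $c\in\mathcal C$ implies $c+1\in\mathcal C$.*

(b) *$5/2\in\mathcal C$.*

(c) *Let $r\ge1$ be an integer and $b\in\mathcal C$. Let either $(j,y)=(1,2)$, or $j=2$ and $2\le y\in\mathcal C$. Define $c$ by*

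$$\frac{r(c-1-b)}j+\frac{c-1}y=1.\tag{5}$$

*If $c\ge\max\{1+b,\,1+j,\,y\}$, then $c\in\mathcal C$.*

**Proof:** In each part put $N=|D|$, and let $h$ be $N$ divided by the asserted cost.

(a) A single round has cost $1$. For $c+1$, play one round, cancel it everywhere, and restart with a rule of cost $c$. If Boris moves more than $h$ markers, fewer than $ch$ survive, which gives (A). If he moves $\lfloor h\rfloor$, at least $ch$ survive, which gives (B).

(b) There are up to $|U|+1$ ordinary rounds, and before each Anke announces a set $L$. After any of them she may take one of two exits, followed by a final round. The first exit cancels all rounds everywhere. The second cancels the last round on $L$ and forks $U\setminus L$.

For (A), suppose that all scores exceed $h=2N/5$. Anke always announces the set of markers moved so far. In some round only markers of $L$ move. If then $|L|\ge N-h$, the first exit limits the score to $h$. Otherwise the second limits it to

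$$|L|-h+\frac{N-|L|}2\le N-\frac{3h}2=h.$$

For (B), put $h'=\lfloor h\rfloor$. Boris reserves $h'$ markers for the first exit. In each ordinary round he moves $h'$ of the others, with as few as possible in $L$. Let $\ell=|D\cap L|$, and let $a$ be the number moved in $L$. The second exit allows the score $N/2+(\ell-2a)/2$. This is at least $h$ if $a=0$. If $a>0$, all $N-2h'$ unreserved markers that did not move in this round lie in $L$. Then $\ell-2a\ge N-3h'$, and again the score is at least $h$.

(c) After round $0$, Anke announces a set $L$. Rounds $1,\dots,r$ follow. She has two exits.

- After any round $t\in[r]$, she may cancel from round $t-1$ everywhere and restart with a rule of cost $b$.
- After round $r$, she may cancel that round on $L$. If $j=1$, she then forks $U\setminus L$, and one more round is played. If $j=2$, she forks $L$ and restarts with a rule of cost $y$.

The second exit urges Boris to leave $L$, and the first limits how fast he can do so. Put $\sigma=c-1-b\ge0$.

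For (A), let $H_t$ be the set moved in round $t$, and suppose that $|H_t|>h$ throughout. Anke announces $L=H_0$. If $|H_{t-1}\cup H_t|\ge(1+\sigma)h$, the first exit leaves at most $bh$ markers, and she succeeds. Otherwise $|H_{t-1}\setminus H_t|\le\sigma h$ for all $t$, so $|L\setminus H_r|\le r\sigma h$. By (5), the second exit lets her force a score of at most

$$\frac{r\sigma h}j+\frac{N-h}y=h.$$

For (B), we may assume $h>2$. Boris moves $\lceil h\rceil-2$ markers in each of the rounds $0,\dots,r$. From one round to the next he exchanges $\lceil\sigma h\rceil$ moving markers in $L$ for resting markers outside $L$, or as many as possible if fewer are available. Two consecutive rounds involve at most $(1+\sigma)h$ markers. So the first exit leaves at least $bh$, which suffices.

Let $\ell=|D\cap L|$, and let $a$ be the number of markers in $L$ moved in round $r$. After the second exit he can always score at least $V-2$, where

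$$V=\frac{\ell-a}j+\frac{N-\ell}y.$$

If $a=0$, then $V\ge N/y\ge h$, because $j\le y\le c$. If all markers outside $L$ move in round $r$, then $\ell-a\ge N-h\ge jh$, so $V\ge h$. In the remaining case every exchange had full size. Then $a_0=a+r\lceil\sigma h\rceil$ markers of $L$ moved in round $0$, so $a_0\le\min\{\ell,h\}$. Therefore

$$V\ge\frac{r\sigma h}j+\frac{\ell-a_0}j+\frac{N-\ell}y\ge\frac{r\sigma h}j+\frac{N-h}y=h.\qquad∎$$

The allowance $2$ in (B) does not grow when rules are nested. This will let us combine infinitely many rules in one class.

**Lemma 3.3** *Every real $W\ge3$ is the supremum of $\mathcal C\cap[3,W]$.*

**Proof:** Put $\Delta(W)=W-\sup(\mathcal C\cap[3,W])$. By Lemma 3.2(a), $\Delta(3)=0$, and it suffices to treat $W=3+\delta$ with $0<\delta<1$.

Lemma 3.2(c) with $b=1$ and $(j,y)=(1,2)$ gives $2+\frac1{2r+1}\in\mathcal C$. Together with Lemma 3.2(b), this shows that $2+d\in\mathcal C$ for $d=\frac12,\frac13,\frac15,\frac17,\dots$ Take the largest such $d$ with $d<\delta$, and put $b=2+d$ and $\sigma=\delta-d$. We claim that

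$$\sigma\le\frac{2\delta(2+\delta)}{3(3+\delta)}=\frac2{3+\delta}-\frac{2(1-\delta)}3.$$

For $\delta\le\frac12$ we have $\sigma\le2\delta/5$, while the right side is at least $4\delta/9$. For $\delta>\frac12$ the claim is equivalent to $(\delta-1)(\delta+\frac92)\le0$.

Hence some integer $r\ge1$ satisfies $(1-\delta)/3\le r\sigma/2\le1/W$. It follows that $W'=(W-1)/(1-r\sigma/2)$ lies in $[3,W]$. For $j=2$, the solution of (5) is

$$c(y)=1+\frac{1+rb/2}{r/2+1/y}.$$

This function is increasing, and $c(W')=W$. On $[3,W']$ we have $c(y)\ge1+b\ge3$ and

$$c'(y)=\frac{c(y)-1}{y(1+ry/2)}\le\frac25.$$

Let $y\in\mathcal C\cap[3,W']$. If $c(y)\ge y$, then $c(y)\in\mathcal C$ by Lemma 3.2(c). Otherwise $y$ itself lies between $c(y)$ and $W$. In both cases $\Delta(W)\le W-c(y)\le\frac25(W'-y)$. Thus $\Delta(W)\le\frac25\Delta(W')$. As $\Delta$ is bounded on $[3,4)$, it vanishes there. ∎

### 3.2 Noninclusions for FIN

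**Theorem 3.4** *Let $0<\rho\le\frac13$, or let $1/\rho\in\mathcal C$. Then there is a class $S\subseteq REC$ with*

$$\rho k-\tfrac52\le h_S(k)\le\rho k\qquad\text{for all }k.$$

*In particular, every real number in $[0,\frac13]$ is a rate.*

**Proof:** Let $z$ code a machine $M$, a number $k$, a cost $c\in\mathcal C$ with $c\le1/\rho$, and the tree of a rule of cost $c$ on $U=[k]$. Let it also code Anke's strategy (A) for $D=U$ and Boris' strategies (B) for all $D$. This is a finite amount of data. We build a block for $(z,e)$, starting with the waiting phase. If that phase ends, we simulate the game as follows.

**(1) The strings.** Each coordinate has a current string, initially its base string. Forking makes two copies of it. Each round has two halves. A forked coordinate uses its first copy in first halves and its second copy in second halves.

In the $p$-th half-round, $p=1,2,\dots$, append the number $p$ to the string in use at every coordinate. Wait until more than $k/c$ of the $\psi_i$ are seen to extend the resulting strings. During each step of waiting, append a further $0$ to every string in use. Cancelling from round $t$ deletes everything appended in round $t$ or later.

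**(2) Anke's play.** Anke follows her strategy against an opponent derived from $M$. He moves an unforked marker $i$ if $\psi_i$ was seen to extend the string in either half of the round.

Suppose that $\psi_i$ extends a string ending in a number $p$ which is afterwards deleted. Any later string of that coordinate, ending in a new number, is incomparable with it. So a killed marker is never seen again, and the opponent's moves are legal. Likewise a forked marker is seen only if it is alive, and then in at most one half of each round.

Consequently, if both waits of a round end, its score exceeds $k/c$. By (A), some wait never ends. Let $f_i$ be the limit of the string in use during that wait. These functions are eventually zero and extend the base strings. So $M$ outputs programs for $\psi_1,\dots,\psi_k$ on them, and at most $k/c$ of these are correct.

**(3) The functions $F_{D,i}$.** For each $D$, run Boris' strategy against the same actions of Anke. When it moves marker $i$, let $F_{D,i}$ copy the current string throughout both halves of the round. This is consistent, since the output of a living marker is a prefix of the current string.

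Assign the living markers of $D$, as their coordinates are forked, alternately to the first and the second copy. Let the corresponding $F_{D,i}$ follow that copy from then on. In each half-round, the number of $F_{D,i}$ following the strings in use is at least the score minus $\frac12$. So at least $|D|/c-\frac52\ge\rho|D|-\frac52$ of them equal $f_i$.

Apply Fact 1.2 to all these codes $z$, with $\gamma(d)=\rho d-\frac52$. This gives the lower bound. The blocks show that $h_S(k)\le k/c$ for every $c\in\mathcal C$ with $c\le1/\rho$. The supremum of these costs is $1/\rho$, by hypothesis or by Lemma 3.3. ∎

**Corollary 3.5** *If $n\ge3m+6$ and $(m,n)FIN\subseteq(h,k)FIN$, then $h/k\le(m+2)/n$.*

**Proof:** Take $\rho=(m+2)/n$ in Theorem 3.4. The integer $h_S(n)$ is at least $m-\frac12$, so $S\in(m,n)FIN$. Hence $h\le h_S(k)\le\rho k$. ∎

**Open Problem:** Which numbers above $\frac13$ are rates? By Theorem 3.4 they include $1$, $\frac12$, $\frac25$ and the sequence $\frac{2r+1}{4r+3}$, which converges to $\frac12$.

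## 4 On the Strength of Noninclusions for Large Tuples

Kummer and Stephan [6, Theorem 5.1] classified the sets of oracles $A$ for which $(m,n)PFIN\subseteq(h,k)PFIN[A]$. Such a set consists of all oracles, of those of PA degree, of those computing the halting problem $K$, or of none. For fixed $m,n$, Theorem 2.6 confines the PA case to $o(k)$ values of $h$.

**Corollary 4.1** *Let $1\le m\le n$, $q=\lfloor n/m\rfloor$ and $\varepsilon>0$. For all sufficiently large $k$ and $1\le h\le k$, the inclusion $(m,n)PFIN\subseteq(h,k)PFIN[A]$ holds*

(1) *for every $A$, if $h\le(1/q-\varepsilon)k$;*

(2) *exactly for $A\ge_TK$, if $k/q<h\le k-(n-m)$;*

(3) *for no $A$, if $h>k-(n-m)$.*

**Proof:** Part (1) is Theorem 2.6, and part (3) is [6, Theorem 5.1(4)]. For part (2), consider the $q$ constant vectors $1^k,\dots,q^k$. On any $n$ coordinates, some vector agrees with each of them in at least $m$ places. No vector of length $k$ agrees with each in more than $k/q$ places. So this set is $(m,n)$-admissible but not $(h,k)$-admissible. By [6, Theorem 5.1(3)] and remark (3) following its proof, such a set, together with $n\le k$ and $n-m\le k-h$, gives the assertion. ∎
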